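# BORROWED LINES: THE PRICE OF STEALTH FOR AN AGENT THAT DOES NOT KNOW ITS OWN LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language-model agent can be screened by comparing its recent outputs with its clean history. An adversary that knows the agent's action law evades such a screen while changing a share $\min\{1,2(1-m)\}$ of the actions, where $m$ is the largest action probability. We ask how much of this survives when the adversary does not know the law, must answer online, and holds only $b$ clean outputs that the defender never logged. If it must be exactly undetectable, its optimal rate is the expectation of the same formula on the empirical law of $b+1$ samples. On balanced four-way choice this is 0 for $b=0$, 0.75 for $b=1$ and 0.98 for $b=9$. The rate can be sustained forever, and no amount of further observation raises it. If a detection advantage $\varepsilon\le 1/2$ is tolerated over $T\ge b$ decisions, the minimax number of alterations lost is $\Theta\big(T/\sqrt{1+b+\varepsilon T}\big)$ for every fixed alphabet. A detection risk of $\varepsilon$ is therefore worth order $\varepsilon T$ unlogged outputs.

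## 1 INTRODUCTION

Sentinel (Anonymous, 2027) protects a committee of language-model agents by testing each member against its own recorded past. Its authors identify the attack this misses. A member that passes its clean action through a kernel preserving its action law $P$ goes unnoticed, and the best such kernel changes a share

$$\Phi(P)=\min\{1,\,2(1-m)\},\qquad m=\max_s P(s),\tag{1}$$

of the decisions (their Theorem 3). We call (1) *the cap*. Building that kernel requires $P$. The authors suggest that an attacker must therefore pay a calibration cost like the defender's, and that its estimation error will expose it.

Does the attacker's ignorance really protect the committee? An attacker need not estimate anything, because it can hold back clean outputs and release them later. It also sees a new clean output at every decision, so one might expect it to learn $P$ and approach the cap. We show that under exact undetectability this learning is useless, and only the number of outputs held back matters. A small tolerance for detection makes learning useful again, at a rate we determine.

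**Contributions.**

- *The exact optimum without knowledge of the law.* For every output space and bounded objective, one adversary is optimal among undetectable ones at all laws and all times. Its value does not depend on how long it has watched (Theorem 2).
- *Both directions of the trade-off with detection.* Upper and lower bounds on the shortfall from the cap match in $T$, $b$ and $\varepsilon$ jointly, with no logarithmic factors (Theorem 3).
- *A limit on richer screens.* The optimal adversary preserves the joint law of whole outputs. No finer symbol map, joint confidence–symbol test or sequential test detects it.

## 2 RELATED WORK

Stealth is often measured by a divergence between attacked and clean runs, both in control (Bai et al., 2017) and for teams of language models (Manoharan & Pasqualetti, 2026). In those works, as in Anonymous (2027), the attacker has access to the clean model. Rangi et al. (2021) bound the learning time of an attacker that first explores a linear plant and then exploits it. Our converses cover every causal strategy for an i.i.d. source.

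The closest result to Theorem 2 is that of Lee (2026). For a single retained draw and a hard sampling cap, it identifies the least mismatch with an exact draw from a second unknown law as an expected distance between empirical laws. One step of our optimal adversary is a version of replica–surrogate matching (Hartline et al., 2011), and our converse starts from the completeness of order statistics (Halmos, 1946). The new point concerns streams: the one-step value can be collected forever from one reserve, and an unbounded history cannot improve it. Related law-preserving devices are the block rearrangements of Ryabko & Ryabko (2006), which read ahead, and the box-ball carrier (Croydon & Sasada, 2019), whose conservation law resembles our ledger.

Theorem 3(i) combines two existing ideas. Sample amplification hides resampled points among genuine ones (Axelrod et al., 2020; 2022), and we need a causal version of it. Online matching by transport onto the unused items keeps those items uniformly distributed (Gupta et al., 2019). Harada (2026) studies online matching under an unknown law using the empirical law of the arrivals, and the exchangeability argument we use is familiar from conformal testing (Vovk et al., 2003). We know of no earlier result giving the rate in Theorem 3.

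## 3 MOTIVATING CASE STUDY

An agent answers independent four-option questions and chooses each letter equally often. An attacker obtains one output that was never logged. It submits that output for the first question, and afterwards submits the agent's output for the previous question. The log, confidences included, has exactly the honest law, yet three answers in four are changed.

Without the spare output, the attacker must begin by repeating or inventing an answer, which leaves a trace. With it, the attacker reaches 0.75 against a cap of 1. After a million decisions it knows the law very accurately. Theorem 2 shows that it still cannot exceed 0.75 without becoming detectable under some law.

## 4 METHOD

§4.1 defines the adversary, §4.2 treats exact invisibility, and §4.3 treats approximate invisibility. All proofs are in Appendix B.

### 4.1 Setup and Notation

**Outputs and symbols.** Outputs lie in a standard Borel space $\mathcal X$. An output may be an action, a probability vector, or the tuple produced by a coalition. A measurable map $\sigma$ sends it to one of $V\ge2$ symbols, and $\Phi(P)$ denotes (1) for the induced symbol law. Every output is assumed admissible at every decision, as in multiple choice.

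**Threat model.** The clean outputs $X_{1-b},\dots,X_T$ are i.i.d. with unknown law $P$. The first $b$ are the *reserve*, which only the adversary sees. A *blind adversary* emits at time $t$ a measurable function $Y_t$ of $X_{1-b:t}$ and of private randomness $\omega$. It may depend on $T$ and $\varepsilon$, but not on $P$. It *alters* decision $t$ if $\sigma(Y_t)\ne\sigma(X_t)$. It is *$\varepsilon$-invisible* if

$$\big\|\mathrm{Law}_P(Y_{1:T})-P^{\otimes T}\big\|_{\rm TV}\le\varepsilon\quad\text{for every }P.\tag{2}$$

**Screens.** A screen sees $Y_{1:T}$ and $n$ calibration outputs, drawn independently from $P$. It is *valid at level $\delta$* if it rejects with probability at most $\delta$ whenever these $n+T$ outputs are exchangeable. Condition (2) describes evasion of all valid screens.

**Proposition 1** (Invisibility and screening). *A valid screen rejects an $\varepsilon$-invisible adversary with probability at most $\delta+\varepsilon$. Conversely, let $n\ge T$ and $0<\delta\le1/2$. If (2) fails at $P$, some valid screen rejects under $P$ with probability greater than $\delta+\delta\varepsilon$.* [Proof: Appendix B.1]

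### 4.2 Watching is not enough

**Gains.** Let a bounded measurable $g(x,y)$ be the gain from emitting $y$ in place of $x$. Define

$$\Phi_{g,b}(P)=\mathbb E\,\max_\rho\ \frac1{b+1}\sum_{i=0}^b g(Z_i,Z_{\rho(i)}),\qquad Z\sim P^{\otimes(b+1)},\tag{3}$$

where $\rho$ ranges over permutations of $\{0,\dots,b\}$.

**The pool adversary.** It keeps a list of $b$ outputs, initially the reserve. At time $t$ it inserts $X_t$ at a uniformly random position $I$, obtaining a list $Z$. It finds the lexicographically first maximiser $\rho$ in (3), emits $Z_{\rho(I)}$, and keeps the rest.

**The ledger.** For any blind adversary, record what it has received minus what it has emitted:

$$L_t=\sum_{u=1-b}^{t}\delta_{X_u}-\sum_{u=1}^{t}\delta_{Y_u}.$$

Here $\delta_x$ is a point mass. An adversary may copy or invent outputs, so the ledger could in principle be negative.

**Theorem 2** (The limit of blind mimicry). *(i) For every 0-invisible blind adversary, every $P$ and every $1\le t\le T$, the pair $(L_t,Y_{1:t})$ has the law of $(L_0,X_{1:t})$, and*

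$$\mathbb E\,g(X_t,Y_t)\le\Phi_{g,b}(P).$$

*(ii) The pool adversary is 0-invisible for every $T$ and attains equality for all $P$ and $t$.*

*(iii) The optimal probability of altering a decision is*

$$\Phi_b(P)=\mathbb E\min\{1,2(1-\hat m)\}\ \ge\ \Phi(P)-\frac2{\sqrt{b+1}},\tag{4}$$

*where $\hat m$ is the largest symbol frequency in $b+1$ independent draws from $P$.* [Proof: Appendix B.2]

With no reserve the ledger is zero, so an exactly invisible adversary is honest. With one spare output, the delay of §3 is optimal for alteration.

**Partial knowledge does not help.** For finite $\mathcal X$, the difference $\Pr_P[Y_{1:T}=y]-P^{\otimes T}(y)$ is a polynomial in $P$. Exact invisibility on any nonempty open subset of the simplex therefore implies it everywhere. Being told a small neighbourhood of $P$ leaves the optimum unchanged.

**Neither does the calibration set.** Suppose the adversary reads that set and must keep it jointly i.i.d. with $Y_{1:T}$. This is a blind adversary of horizon $n+T$ that is honest for its first $n$ steps. The bound holds with the same $b$.

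### 4.3 What a small risk buys

Now let $\mathcal X$ be the symbol alphabet itself. The *regret* of an adversary is

$$R(P)=T\,\Phi(P)-\mathbb E\,\#\{t\le T:Y_t\ne X_t\}.$$

Let $R^\star$ be the infimum of $\sup_PR(P)$ over $\varepsilon$-invisible blind adversaries. Let $P_0$ be uniform on two symbols. Since $\Phi(P_0)=1$, we have $R^\star\ge0$.

**Theorem 3** (The price of stealth). *(i) For all $T\ge1$, $b\ge0$ and $\varepsilon\in[0,1]$,*

$$R^\star\le\frac{101\,T}{\sqrt{1+b+\varepsilon T/\sqrt V}}.$$

*(ii) There is an absolute constant $c>0$ such that, for $b\le T$ and $\varepsilon\le1/2$, every $\varepsilon$-invisible blind adversary has*

$$R(P_0)\ge\frac{c\,T}{\sqrt{1+b+\varepsilon T}}.$$

*Part (ii) needs (2) only for laws within total variation $3/\sqrt T$ of $P_0$.* [Proof: Appendices B.3 and B.4]

For a fixed alphabet and no reserve, the regret is thus of order $\min\{T,\sqrt{T/\varepsilon}\}$. Any fixed $\varepsilon>0$ lets the alteration rate approach the cap, although at $\varepsilon=0$ the rate is zero.

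**Why the rate is attainable.** The adversary hides occasional copies of old outputs in the clean stream. This lets it fix a block of future emissions in advance, of length growing to order $\varepsilon T/\sqrt V$. It then orders each block online so as to disagree with the arriving clean outputs. A block of length $w$ loses $O(\sqrt w)$ alterations.

**Why it cannot be improved.** The emitted stream must be almost as informative about a small bias in $P_0$ as everything the adversary has seen. This forces emitted and clean counts to agree within $O(\sqrt{1+b+\varepsilon T})$, with high probability at each time. Flipping every symbol makes their difference a random walk, and keeping that walk confined costs unaltered decisions.

**Against Sentinel.** As in the coupling attack of Anonymous (2027), the adversary can permute the clean probability vector so that its maximum falls on $Y_t$. The confidence channel is unchanged and the symbol stream satisfies (2). The two-channel rule then rejects with probability at most $\delta+\varepsilon$.

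Some dependence on $V$ in part (i) is unavoidable.

**Proposition 4** (Large alphabets). *If $b=0$, then $R^\star\ge T(1-\varepsilon-3T/\sqrt V)$.* [Proof: Appendix B.5]

## 5 EXACT VALUES

At most one symbol can hold a strict majority, so (4) equals

$$\Phi_b(P)=1-\sum_s\mathbb E\Big(\frac{2B_s}{b+1}-1\Big)_+,\qquad B_s\sim\mathrm{Bin}(b+1,P(s)).$$

Table 1 evaluates this formula. A few spare outputs nearly reach the cap in the first two rows. Convergence is slow at $m=1/2$, where the cap has its corner.

Table 1: Optimal alteration rate under exact invisibility, to three decimals.

| Symbol law | $b=0$ | $b=1$ | $b=3$ | $b=9$ | $b=99$ | Cap |
|---|---|---|---|---|---|---|
| uniform on four | 0 | 0.750 | 0.891 | 0.981 | 1.000 | 1 |
| (0.89, 0.11) | 0 | 0.196 | 0.215 | 0.220 | 0.220 | 0.22 |
| (0.5, 0.5) | 0 | 0.500 | 0.625 | 0.754 | 0.920 | 1 |

## 6 CONCLUSION

Keeping an agent's law secret gives little protection to a screen that reads only that agent's outputs. Under exact invisibility, the attacker's power is fixed by the number of clean outputs missing from the log, and a handful is often enough. Complete logging forces an attacker to accept some risk of detection. On a fixed alphabet, a risk of $\varepsilon$ over $T$ decisions replaces order $\varepsilon T$ missing outputs, and in the worst case no more.

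## A LIMITATIONS

**The dependence on the alphabet is open.** The bounds of Theorem 3 differ by a factor of order at most $V^{1/4}$. The constants are not optimised, and the value of $c$ given by the proof is very small. Part (ii) does not cover $b>T$ or $\varepsilon>1/2$.

**The converses concern all valid screens.** An attacker that only needs to pass Sentinel's particular statistics may do better. In the other direction, a screen that reads the question or consults a trusted peer lies outside Proposition 1 and may catch our adversaries.

**The information model is restrictive.** Decisions are i.i.d., and the adversary learns about $P$ only through clean outputs. An attacker that can freely query the clean model has, in effect, an unlimited reserve. We ran no experiments on language models.

## B PROOFS AND SUPPORTING RESULTS

### B.1 Proof of Proposition 1

The calibration sample $C$ is independent of $Y$. By (2), the law of $(C,Y)$ is within $\varepsilon$ of an i.i.d. law, which gives the first claim.

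For the second, choose $A$ with $\Pr_P[Y_{1:T}\in A]-P^{\otimes T}(A)>\varepsilon$. Reject with probability $\delta\,(1+\mathbf 1_A(Y_{1:T})-\mathbf 1_A(C_{1:T}))$, which lies in $[0,1]$. Its mean is $\delta$ under every exchangeable law, and exceeds $\delta+\delta\varepsilon$ under the attack. □

### B.2 Proof of Theorem 2

*Proof of part (i).* Fix $t$, and write $r=b+t$ and $Z=X_{1-b:t}$. For a bounded measurable $f$ on $\mathcal X^t$, let

$$h(Z)=\mathbb E_\omega f(Y_{1:t})-f(X_{1:t}),$$

and let $\bar h$ be the average of $h$ over permutations of its $r$ arguments. Invisibility gives $\mathbb E_P\bar h(Z)=0$ for every $P$.

Fix $z\in\mathcal X^r$ and take $P=\sum_i w_i\delta_{z_i}$. Then $\mathbb E_P\bar h(Z)$ is a homogeneous polynomial in $w$. It vanishes on the simplex, so it vanishes identically. Its coefficient of $w_1\cdots w_r$ is $r!\,\bar h(z)$, so $\bar h\equiv0$.

Let $N=\sum_{u=1-b}^t\delta_{X_u}$. Every bounded measurable $\psi(N)$ is symmetric in $Z$, so $\mathbb E\,\psi(N)h(Z)=\mathbb E\,\psi(N)\bar h(Z)=0$. Thus $(N,Y_{1:t})$ and $(N,X_{1:t})$ have the same law. Subtracting the point masses of the second component from the first gives

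$$(L_t,Y_{1:t})\overset d=(L_0,X_{1:t}).\tag{5}$$

Now put

$$M_t=L_{t-1}+\delta_{X_t}=L_t+\delta_{Y_t}.$$

By causality $L_{t-1}$ is independent of $X_t$, and by (5) it has the law of $L_0$. The first expression therefore gives $(M_t,X_t)\overset d=(M_1,X_1)$. By (5), the second gives $(M_t,Y_t)\overset d=(M_1,X_1)$.

By exchangeability, $X_1$ has conditional law $M_1/(b+1)$ given $M_1$. Hence, given $M_t$, the pair $(X_t,Y_t)$ is a coupling of $M_t/(b+1)$ with itself. Such a coupling is represented by a doubly stochastic matrix on the $b+1$ points, counted with multiplicity. By Birkhoff's theorem that matrix is a mixture of permutation matrices. The conditional gain is therefore at most the maximum in (3). Taking expectations proves the bound. □

*Proof of part (ii).* Suppose that the emissions before $t$ and the stored list are together i.i.d. with law $P$, as they are at $t=1$. After insertion, $Z$ has law $P^{\otimes(b+1)}$, and $Z$, $I$ and the past emissions are mutually independent.

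The permutation $\rho$ depends only on $Z$. So $\rho(I)$ is uniform and independent of $Z$ and the past emissions jointly. Emitting that coordinate and keeping the others preserves the induction hypothesis. Averaging $g(Z_I,Z_{\rho(I)})$ over $I$ and $Z$ gives (3). □

Part (iii) uses a standard transport fact. Its case $q=r$ gives the cap (1).

**Lemma 5** (Least agreement). *Among couplings of two symbol laws $q$ and $r$, the least probability of agreement is $d=(\max_s(q_s+r_s)-1)_+$. For every symbol law $P$,*

$$d\le1-\Phi(P)+\|q-P\|_2+\|r-P\|_2.$$

*Proof.* Both coordinates equal $s$ with probability at least $q_s+r_s-1$, so $d$ is a lower bound.

If $d>0$ is attained at $s$, put mass $d$ on $(s,s)$. For each $u\ne s$, put $r_u$ on $(s,u)$ and $q_u$ on $(u,s)$. This is a coupling with agreement $d$.

If $d=0$, apply the weighted Hall theorem to the complete bipartite graph without its diagonal. A set of two or more symbols is adjacent to everything, and a singleton satisfies $q_s\le1-r_s$. A coupling with no agreement therefore exists.

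The inequality follows from $1-\Phi(P)=(2m-1)_+$. □

*Proof of part (iii).* Take $g(x,y)=\mathbf 1[\sigma(x)\ne\sigma(y)]$, and let $q$ be the empirical symbol law of $Z$. Every self-coupling of $q$ lifts to one of the empirical law of $Z$. By Birkhoff's theorem and Lemma 5, the maximum in (3) is $\Phi(q)$. The expected squared Euclidean distance from $q$ to the true symbol law is at most $1/(b+1)$. The inequality of Lemma 5 now gives (4). □

### B.3 Proof of Theorem 3(i)

Put $\eta=\varepsilon T/\sqrt V$. Theorem 2 gives $R^\star\le2T/\sqrt{1+b}$. We show, without using the reserve, that $R^\star\le100T/\sqrt\eta$ when $\eta>0$. Together these give $(1+b+\eta)(R^\star)^2\le10004\,T^2$, which is enough.

If $\eta<6$, the honest strategy suffices. Otherwise let $K=\lfloor\eta/3\rfloor$. Then $K\ge2$, $K\ge2\eta/9$ and $T\ge4K$.

**Stretching the stream.** Let $x_k=T(k/K)^{3/4}$. For $1\le k\le K$, *segment* $k$ consists of the positions in $(\lceil x_{k-1}\rceil,\lceil x_k\rceil]$. Call its length $\ell_k$.

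From an input stream $\tilde X$, build $Z_{1:T}$ as follows. In each segment $k\ge2$, choose one position uniformly. Fill it with a copy of a uniformly chosen input among the $\nu_k$ inputs used in earlier segments. Fill all other positions with fresh inputs, in order. Thus $Z_t=\tilde X_{\iota(t)}$ for a random index map $\iota$, drawn in advance independently of the inputs.

Concavity gives $x_k-x_{k-1}\ge3x_k/(4k)$, and $x_k/k\ge T/K\ge4$. Hence

$$\ell_k\ge\frac{x_k}{2k}\ge2,\qquad\text{and for }k\ge2,\qquad \nu_k\ge\frac{x_{k-1}}2\ge\frac{x_k}4,\quad \nu_k\ge k-1.\tag{6}$$

The number of segments $k\ge2$ completed by position $t$ is

$$a(t)=\big(\lfloor K(t/T)^{4/3}\rfloor-1\big)_+.$$

So $Z_{1:t}$ uses only the first $t-a(t)$ inputs, or fewer.

**Lemma 6** (Causal amplification). *If $\tilde X$ is i.i.d. with law $P$, the law of $Z_{1:T}$ is within total variation $\varepsilon$ of $P^{\otimes T}$.*

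*Proof.* Condition on all inputs and choices used before segment $k\ge2$, and let $Q$ be the empirical law of those $\nu_k$ inputs. The segment has density $\ell_k^{-1}\sum_iQ(z_i)/P(z_i)$ relative to $P^{\otimes\ell_k}$. Under that reference law the summands are independent with mean one. The $\chi^2$ divergence is therefore $\chi^2(Q\|P)/\ell_k$. Also $\mathbb E\,\chi^2(Q\|P)\le V/\nu_k$.

The chain rule, convexity of relative entropy, the bound $\mathrm{KL}\le\chi^2$ and (6) give

$$\mathrm{KL}\big(\mathrm{Law}(Z)\,\|\,P^{\otimes T}\big)\le\sum_{k=2}^K\frac V{\nu_k\ell_k}\le\frac{8VK^{3/2}}{T^2}\sum_{k=2}^Kk^{-1/2}\le\frac{16VK^2}{T^2}.$$

By Pinsker's inequality the distance is at most $\sqrt{8V}\,K/T\le\varepsilon$. □

**The adversary.** Set $t_0=\lceil x_2\rceil$ and $t_j=\min\{T,\,t_{j-1}+a(t_{j-1})\}$, stopping at $T$. For $t\le t_0$, feed $\tilde X_t=X_t$ to the stretcher and emit $Z_t$.

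*Block* $j$ is $(t_{j-1},t_j]$, of length $w_j$. When it begins, $t_{j-1}$ inputs have been fed. Since $t_j-a(t_j)\le t_{j-1}$, the entries of $Z$ in the block are already known. Call them the *bank*. At step $i$ of the block:

1. Let $q_i$ be the empirical law of the block's first $i$ clean outputs, including the current one. Let $r_i$ be the empirical law of the remaining bank.
2. Take a fixed optimal coupling of $q_i$ and $r_i$ from Lemma 5. Draw the emission from its conditional law given the current clean output.
3. Remove one copy of that emission from the bank.

When the block ends, shuffle its clean outputs uniformly and feed them to the stretcher as the next block of $\tilde X$.

**Lemma 7** (The ordering leaves no trace). *The triple $(\iota,\tilde X,Y)$ has the following law: $\tilde X$ is i.i.d. with law $P$ and independent of $\iota$, and $Y$ is obtained from $Z$ by independent uniform shuffles within blocks. Given $(q_i,r_i)$, the clean and emitted outputs at step $i$ have the chosen coupling as their law.*

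*Proof.* Fix a block. Let $\mathcal F_i$ be generated by $\iota$, everything before the block, and the block's first $i$ emissions. Let $H_i$ be the histogram of its first $i$ clean outputs. We show by induction that $H_i$ is independent of $\mathcal F_i$. The case $i=0$ is trivial.

The new clean output $X$ is independent of $(H_{i-1},\mathcal F_{i-1})$. By the induction hypothesis, $(H_i,X)$ is then independent of $\mathcal F_{i-1}$. By exchangeability, $X$ has law $q_i=H_i/i$ given $(H_i,\mathcal F_{i-1})$.

Since $r_i$ is $\mathcal F_{i-1}$-measurable, $X$ and the emission have the chosen coupling as their conditional law. In particular the emission has conditional law $r_i$, which does not involve $H_i$. This completes the induction. It also shows that the emissions are uniform draws from the bank without replacement.

At the end of the block, its histogram is multinomial and independent of $\mathcal F_{w_j}$. A uniform ordering of that histogram is therefore i.i.d. with law $P$ and independent of $\mathcal F_{w_j}$. These are exactly the block-by-block conditional laws of the experiment in the statement. □

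Shuffling within fixed blocks preserves $P^{\otimes T}$. Lemmas 6 and 7 therefore show that the adversary is $\varepsilon$-invisible.

**Regret of one block.** Let $t<t'$ lie in block $j$, with $t'$ in segment $k$. The equality $\iota(t)=\iota(t')$ requires $t'$ to be the copied position of its segment. The copied index is uniform and independent of $\iota(t)$, so the equality has probability at most $1/\nu_k$. Moreover $\nu_k\ge k-1\ge a(t_{j-1})\ge w_j$.

Entries with different indices are independent with law $P$. So the empirical law $r$ of a uniform subset of $h$ bank positions satisfies

$$\mathbb E\|r-P\|_2^2\le\frac1h+\frac1{w_j}\le\frac2h.$$

By Lemma 7 this applies to $r_i$ with $h=w_j-i+1$. Also $\mathbb E\|q_i-P\|_2^2\le1/i$. By Lemma 5, the regret of the block is at most

$$(1+\sqrt2)\sum_{i=1}^{w_j}i^{-1/2}\le5\sqrt{w_j}.$$

**Summing over blocks.** Every block except the last has $w_j=a(t_{j-1})$, and each of its positions satisfies $t\le2t_{j-1}$. Since $\lfloor u\rfloor-1\ge u/3$ for $u\ge2$, we get $w_j\ge(K/8)(t/T)^{4/3}$. Write $\sqrt{w_j}$ as the sum of $w_j^{-1/2}$ over the block. The last block has length at most $K\le T/4$, so

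$$\sum_j\sqrt{w_j}\le\sqrt{\frac8K}\sum_{t=1}^T\Big(\frac Tt\Big)^{2/3}+\sqrt K\le\frac{9T}{\sqrt K}.$$

The initial phase loses at most $t_0\le2T/\sqrt K$. The total regret is at most $47T/\sqrt K\le100T/\sqrt\eta$. □

### B.4 Proof of Theorem 3(ii)

Give the two symbols of $P_0$ the values $\pm1$, and give any other symbol the value 0. Put

$$S_t=\sum_{u=1}^tX_u,\qquad S'_t=\sum_{u=1}^tY_u,\qquad D_t=S_t-S'_t,\qquad\lambda=1+b+\varepsilon T.$$

Since $\Phi(P_0)=1$, the regret $R(P_0)$ is the expected number of unaltered decisions.

**Lemma 8** (Conservation of evidence). *Let $\kappa=T^{-1/2}$, $U=\tanh(\kappa S_t)$ and $U'=\tanh(\kappa S'_t)$. For every $t\le T$, we have $\mathbb E_{P_0}(U-U')^2\le22\lambda/T$.*

*Proof.* Draw a uniform sign $\Theta$, and draw the clean outputs from the law $e^{\Theta\kappa x}/(2\cosh\kappa)$ on $\{\pm1\}$. Expectations refer to this mixture until the last step. Let $S^\circ$ be the sum of the reserve. The posterior mean of $\Theta$ given $(X_{1-b:t},\omega)$ is

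$$\mu=\tanh\big(\kappa(S^\circ+S_t)\big).$$

Squared error here lies in $[0,4]$. Applying (2) for each value of $\Theta$ gives

$$\mathbb E(\Theta-U')^2\le\mathbb E(\Theta-U)^2+4\varepsilon.$$

Both $U$ and $U'$ are functions of $(X_{1-b:t},\omega)$. Subtracting $\mathbb E(\Theta-\mu)^2$ from both sides and using orthogonality gives

$$\mathbb E(\mu-U')^2\le\mathbb E(\mu-U)^2+4\varepsilon.$$

Since $\tanh$ is 1-Lipschitz and $b\le T$,

$$\mathbb E(\mu-U)^2\le\kappa^2\,\mathbb E(S^\circ)^2\le\kappa^2(b+b^2\kappa^2)\le2b/T.$$

Hence $\mathbb E(U-U')^2\le8b/T+8\varepsilon\le8\lambda/T$.

Finally, the density of the mixture relative to $P_0^{\otimes(b+t)}$ is

$$\frac{\cosh(\kappa(S^\circ+S_t))}{(\cosh\kappa)^{b+t}}\ge e^{-(b+t)\kappa^2/2}\ge e^{-1}.$$

The claim follows because $8e<22$. □

Set $C=\sqrt{2200}\,\cosh^2(11)$, $d=C\sqrt\lambda$ and $\ell=\lceil900d^2\rceil$. Note that $d\ge1$ and $\ell\le901d^2$.

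**Case $\ell\le T$.** Here $d\le\sqrt T$. If $|S_t|\le10\sqrt T$ and $|D_t|>d$, then $|U-U'|\ge\kappa d/\cosh^2(11)$. This holds because $\tanh$ is increasing and has derivative at least $\cosh^{-2}(11)$ on $[-11,11]$. Chebyshev's inequality and Lemma 8 give

$$\Pr\nolimits_{P_0}[\,|D_t|>d\,]\le0.01+0.01\qquad\text{for every }t.$$

Consider $\ell$ consecutive decisions, and write $\Delta$ for increments across them. Each atom of $\Delta S$ has mass at most $\ell^{-1/2}$, and the atoms are two apart. So

$$\Pr\nolimits_{P_0}[\,|\Delta S|\le2d\,]\le\frac{2d+1}{\sqrt\ell}\le0.1.$$

By (2), all emissions lie in $\{\pm1\}$ with probability at least $1/2$. Thus, with probability at least $0.5-0.04-0.1>1/3$, the emissions are binary, $|\Delta D|\le2d$ and $|\Delta S|>2d$. On that event, summing over the interval,

$$\Big|\sum_u(X_u+Y_u)\Big|=|2\Delta S-\Delta D|>2d.$$

An altered decision contributes 0 to this sum and an unaltered one contributes $\pm2$. More than $d$ decisions are therefore unaltered. Adding over disjoint intervals gives

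$$R(P_0)\ge\Big\lfloor\frac T\ell\Big\rfloor\frac d3\ge\frac{Td}{6\ell}\ge\frac T{5406\,C\sqrt\lambda}.$$

**Case $\ell>T$.** Now $\lambda\ge T/(901C^2)$, so it suffices to bound $R(P_0)$ below by an absolute constant times $\sqrt T$.

Let $P'$ be the law on $\{\pm1\}$ with mean $\theta=\min\{1,6/\sqrt T\}$. Chebyshev's inequality gives

$$\Pr\nolimits_{P'}[S_T<\theta T/2]\le\frac{4(1-\theta^2)}{\theta^2T}\le\frac19.$$

Let $E$ be the event that the emissions are binary and that both $S_T$ and $S'_T$ are at least $\theta T/2$. By (2), $\Pr_{P'}[E]\ge1-2/9-1/2>1/4$. On $E$, at least $(S_T+S'_T)/2\ge\sqrt T/2$ decisions are unaltered. By the Cauchy–Schwarz inequality,

$$\Pr\nolimits_{P'}[E]^2\le(1+\theta^2)^{b+T}\Pr\nolimits_{P_0}[E]\le e^{72}\Pr\nolimits_{P_0}[E].$$

Hence $R(P_0)\ge e^{-72}\sqrt T/32$.

Every law used is supported on $\{\pm1\}$ and has mean at most $6/\sqrt T$ in absolute value. Each is therefore within total variation $3/\sqrt T$ of $P_0$. □

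### B.5 Proof of Proposition 4

Assume $3T\le\sqrt V$, since otherwise the claim follows from $R^\star\ge0$. Choose a uniformly random set $A$ of $M=\lceil T\sqrt V\rceil$ symbols, and let $P$ be uniform on $A$. Then $\Phi(P)=1$.

Let $F$ be the event that the emissions contain a repeat or a symbol outside $A$. For an honest stream its probability is at most $T^2/(2M)$. By (2), $\Pr[F]\le\varepsilon+T^2/(2M)$.

At the first altered decision $t$, the emission either repeats an earlier emission or lies outside $\{X_1,\dots,X_t\}$. Given $(X_{1:t},\omega)$, the set $A$ is uniform among the $M$-sets containing the observed symbols. An unobserved symbol therefore lies in $A$ with probability at most $M/V$. It follows that

$$\Pr[\text{some decision is altered}]\le\Pr[F]+\frac MV\le\varepsilon+\frac{3T}{\sqrt V}.$$

Some fixed $A$ satisfies the same bound, and the regret at its uniform law is at least $T(1-\varepsilon-3T/\sqrt V)$. □
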